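\documentclass[12pt]{article}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\innp}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{Optimal Last-Iterate Exponents for Nonsmooth Convex-Concave Saddle-Point Problems with Exact Subgradients: $1/2$ for Values and $1/3$ for the Gap}
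\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Lipschitz convex-concave function $f$, averages of subgradient iterates approach optimality at the rate $k^{-1/2}$. We determine how much of this rate can be kept at the points $(x^k,y^k)$ where the subgradients are evaluated. The answer depends on the measure of error. The function values $f(x^k,y^k)$ can be made to converge to the saddle value at the rate $O(k^{-1/2})$, which is optimal. The duality gap is provably slower: even with exact subgradients and unlimited memory, no deterministic method keeps it below a nonincreasing sequence $(\varepsilon_k)$ with $\sum_k\varepsilon_k^3<\infty$.

We also give a single-loop subgradient scheme that attains either exponent, $1/2$ for the values or $1/3$ for the gap, up to logarithmic factors, according to the choice of step sizes. In both cases its iterates converge strongly to a saddle-point. The analysis rests on a maximum principle that bounds the distance between any two iterates.
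\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$. We write $Z=X\times Y$ and $z=(x,y)$, with $\norm z^2=\norm x^2+\norm y^2$. Unless stated otherwise, $Z$ has diameter at most $D$, and $f:Z\to\mathbf R$ is $G$-Lipschitz, convex in $x$, and concave in $y$. Our subject is the \emph{convex-concave saddle-point problem}
\begin{equation}\label{eq:problem}
\underset{x\in X}{\operatorname{minimize}}~\underset{y\in Y}{\operatorname{maximize}}~f(x,y).
\end{equation}
By the minimax theorem, the set $S$ of saddle-points is nonempty. We denote by $f^*$ the value of $f$ on $S$, and we define the \emph{duality gap} by
\[
(\forall (x,y)\in Z)\quad \gap(x,y)=\sup_{y'\in Y}f(x,y')-\inf_{x'\in X}f(x',y).
\]
An \emph{instance} consists of $f$ and an \emph{oracle}. At $z\in Z$, the oracle returns $f(z)$ and a vector
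\[
F(z)=(g(z),h(z))\in\partial_xf(z)\times\partial_y(-f)(z)\quad\text{with}\quad\norm{F(z)}\le G.
\]
The points $z^0,z^1,\ldots$ at which a method calls the oracle are its \emph{test points}. In a repeated game or a resource allocation process, these are the decisions that are actually carried out. We ask how fast $\abs{f(z^k)-f^*}$ and $\gap(z^k)$ can tend to zero along the whole sequence of test points.

\subsection{Related work}

The classical method for \eqref{eq:problem} is
\begin{equation}\label{eq:classical}
(\forall k\in\mathbf N)\quad z^{k+1}=\Pro_Z\big(z^k-t_kF(z^k)\big).
\end{equation}
Its guarantees concern averages, for which $k^{-1/2}$ is the optimal dimension-free rate \cite{NY,NO}. For step sizes that are square summable but not summable, Ouyang \cite{Ouyang} proved that both the averaged values and the values at the averaged iterates converge to $f^*$. The same paper observed $f(z^k)\to f^*$ in several experiments, and it posed the convergence of $f(z^k)$ and of $z^k$ as questions for future work. These questions are our starting point.

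For convex minimization the matter is settled: Nesterov and Shikhman \cite{NS} obtained the rate $O(k^{-1/2})$ at all test points. For smooth saddle-point problems, the last iterate of the extragradient method is slower than its average \cite{GPDO}, but anchoring in the sense of Halpern \cite{Halpern} removes the loss \cite{YR}.

Without smoothness, convergence of the iterates can be enforced by a vanishing regularization or anchor \cite{BP,RYY}. A regularization of weight $\lambda$ causes a bias of order $\lambda$ and leaves an error of order $1/(\lambda\sqrt k)$, so this argument leads to the rate $k^{-1/4}$. For smooth problems with noisy gradients, Zheng, Li, and So \cite{ZLS} proved this rate for a known horizon, and Kim and Alacaoglu \cite{KA} proved it at all times. Under bandit feedback, Fiegel et al.\ \cite{Fiegel} showed that uncoupled last-iterate learning is inherently slower than averaging.

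\subsection{Comparison with related work}

Set $\ell_k=1+\ln k$. Our results differ from the work above as follows.
\begin{itemize}
\item \emph{Values.} The scheme \eqref{eq:classical} does not give $f(z^k)\to f^*$ in general (Example~\ref{ex:xy}). After a change of the point from which each step is taken, we obtain $\abs{f(z^k)-f^*}=O(\ell_k^{3/2}k^{-1/2})$, together with strong convergence of $z^k$ (Theorems~\ref{thm:rates} and~\ref{thm:strong}). A second method, which also reads function values, gives
\[
(\forall k\ge1)\quad\abs{f(z^k)-f^*}\le 20\,GD/\sqrt k
\]
(Theorem~\ref{thm:alternating}). This is optimal up to the constant. The best exponent that we know from earlier arguments is $1/4$.

\item \emph{Duality gap.} With other step sizes, the first method gives $\gap(z^k)=O(\ell_k^{2/3}k^{-1/3})$. No deterministic method improves the exponent $1/3$ (Theorem~\ref{thm:lower}), even with constants that depend on the instance (Corollary~\ref{cor:single}). Hence the theorem of \cite{NS} extends to saddle-point problems for values, but not for the gap.

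\item \emph{Scope of the lower bound.} In contrast to \cite{GPDO}, we put no restriction on the form of the updates. In contrast to \cite{Fiegel}, the feedback is exact and the two players may coordinate.
\end{itemize}

Several ideas are borrowed. Averaging over past iterates goes back to Mann \cite{Mann}, and anchors on many scales appear in \cite{AZ,CL}. Lemma~\ref{lem:modulus} adapts an argument from partial differential equations, which studies a pair of points where a modulus of continuity is attained \cite{IL,KNV}. We pass from averages to the last value by comparing suffix averages, as in \cite{SZ}. Section~\ref{sec:alternating} combines the double averaging of \cite{NS} with switching in the spirit of Polyak \cite{Polyak}. Section~\ref{sec:lower} starts from the resisting oracle of \cite{NY}, and formula \eqref{eq:ftilde} is akin to the convex-concave interpolation in \cite{KGK}.

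\subsection{Outline}

Section~\ref{sec:prelim} collects elementary facts and an example. Section~\ref{sec:memory} presents and analyzes the subgradient method with memory. Section~\ref{sec:alternating} removes the logarithm from the rate for values. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\mathbf N=\{0,1,\ldots\}$, $r_+=\max\{r,0\}$, and $\Pro_K$ for the projector onto a nonempty closed convex set $K$. Subdifferentials are taken relative to $X$ and $Y$. The letter $C$ denotes an absolute constant that may change from line to line.

Replacing $z$, $f$, $F$, and a step size $t$ by $z/D$, $f/(GD)$, $F/G$, and $Gt/D$ reduces all upper bounds below to the \emph{normalized case} $G=D=1$.

\begin{fact}\label{fact:basic}
Let $z,z'\in Z$ and $z^*\in S$.
\begin{enumerate}
\item $\abs{f(z)-f^*}\le\gap(z)\le GD$.
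\item The function $\gap$ is convex and $2G$-Lipschitz, and its zero set is $S$.
\item $\innp{F(z)-F(z'),z-z'}\ge0$ and $\innp{F(z),z-z^*}\ge0$.
\end{enumerate}
\end{fact}

\begin{proof}
Both $f(z)$ and $f^*$ lie between $\inf f(\cdot,y)$ and $\sup f(x,\cdot)$. The remaining assertions of (i) and (ii) follow from the definitions. The two subgradient inequalities give $\innp{F(z),z-z'}\ge f(x,y')-f(x',y)$, which implies (iii).
\end{proof}

The following standard example shows why \eqref{eq:classical} has to be modified.

\begin{example}\label{ex:xy}
Let $f(x,y)=xy$ on $[-1,1]^2$. Take $t_k\ge0$ with $\sum t_k=\infty$ and $\sum t_k^2<\infty$. Write $\zeta_k=x^k+\mathrm iy^k$, and suppose that $0<\abs{\zeta_0}\le\prod_k(1+t_k^2)^{-1/2}$. Then \eqref{eq:classical} reads $\zeta_{k+1}=(1+\mathrm it_k)\zeta_k$. The modulus of $\zeta_k$ tends to some $r>0$, and its argument tends to infinity with vanishing increments. Thus every point of $[-r^2/2,r^2/2]$ is a cluster point of $f(z^k)=\frac12\operatorname{Im}\zeta_k^2$.
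\end{example}

\section{Subgradient methods with memory}\label{sec:memory}

\subsection{Algorithm}

Let $z^0\in Z$, and set $z^i=z^0$ for $i<0$. Define
\[
(\forall s\ge1)\quad p_s=\frac1{s(s+1)}\qquad\text{and}\qquad(\forall k\ge1)\quad\beta_k=\frac{14\ell_k}{k}.
\]
We study the scheme
\begin{equation}\label{eq:algorithm}
(\forall k\ge1)\quad z^k=\Pro_Z\left(\frac{\sum_{s\ge1}p_sz^{k-s}+\beta_kz^0-t_kF(z^{k-1})}{1+\beta_k}\right),
\end{equation}
where the step sizes are positive and
\begin{equation}\label{eq:steps}
(t_k)_{k\ge1}\text{ is nonincreasing and }(kt_k)_{k\ge1}\text{ is nondecreasing}.
\end{equation}
The sequence $(\beta_k)_{k\ge1}$ also has the two properties in \eqref{eq:steps}. The weights satisfy
\begin{equation}\label{eq:weights}
(\forall n\in\mathbf N)\quad\sum_{s>n}p_s=\frac1{n+1},\qquad\sum_{s\le n}sp_s\le\ln(n+1),\qquad\sum_{s\le n}s^2p_s\ge\frac n2.
\end{equation}
In particular, the series in \eqref{eq:algorithm} is a convex combination of $z^0,\ldots,z^{k-1}$. An iteration uses one subgradient and one projection. It needs no function value and no horizon.

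\subsection{Convergence results}

In this subsection $(z^k)$ is generated by \eqref{eq:algorithm}, and \eqref{eq:steps} holds. Put
\[
u_k=\sum_{s\ge1}p_s(z^{k-s}-z^k)+\beta_k(z^0-z^k).
\]
The characterization of the projection gives
\begin{equation}\label{eq:projection}
(\forall k\ge1)(\forall z\in Z)\quad\innp{u_k-t_kF(z^{k-1}),z-z^k}\le0.
\end{equation}
For $m\ge1$ and $r\ge0$, define
\[
w_m(r)=t_m\sqrt r+\frac rm.
\]
As functions of $r>0$, the ratio $w_m(r)/\sqrt r$ is nondecreasing and $w_m(r)/r$ is nonincreasing. Moreover, \eqref{eq:steps} yields
\begin{equation}\label{eq:wcompare}
w_m(r)\le w_j(r)\le\frac mj\,w_m(r)\quad\text{for }1\le j\le m.
\end{equation}

The first lemma is the key estimate. In Example~\ref{ex:xy}, $r$ steps of size $t$ move the iterate by about $tr$ as long as $tr\le1$. With memory, they move it by $O(t\sqrt r)$, apart from a slow drift.

\begin{lemma}\label{lem:modulus}
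In the normalized case, $\norm{z^k-z^m}\le40\,w_m(k-m)$ whenever $1\le m\le k$.
\end{lemma}

\begin{proof}
Fix $K\ge2$, and let
\[
A=\max_{1\le j<i\le K}\frac{\norm{z^i-z^j}}{w_j(i-j)}.
\]
We must show that $A\le40$, so we may assume that $A>4$. Let $(i,j)=(k,m)$ attain the maximum, and set
\[
\tau=k-m,\qquad\omega=w_m(\tau),\qquad\rho=t_k/t_m,\qquad n=\lfloor m/2\rfloor.
\]
Since $A\tau/m\le A\omega\le1$, we have $m>4\tau$. Hence $m\ge5$, $m\ge4k/5$, and $\tau\le n$. Also $m/k\le\rho\le1$.

\emph{Step 1: reduction to a scalar inequality.} By the definition of $A$ and \eqref{eq:wcompare},
\[
\norm{z^k-z^{k-1}}+\norm{z^m-z^{m-1}}\le\tfrac94Aw_m(1)\le\tfrac94A\omega/\sqrt\tau.
\]
Apply \eqref{eq:projection} at index $k$ with $z=z^m$, and at index $m$ with $z=z^k$. Using Fact~\ref{fact:basic}(iii) for the pair $z^{k-1},z^{m-1}$, we get
\begin{equation}\label{eq:mono}
\innp{\frac{u_m}{t_m}-\frac{u_k}{t_k},z^k-z^m}\le-\innp{F(z^{k-1})-F(z^{m-1}),z^k-z^m}\le\frac{5A\omega}{\sqrt\tau}.
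\end{equation}
Let $e=(z^k-z^m)/(A\omega)$, which is a unit vector, and define
\[
\theta_i=\frac{\innp{z^i-z^0,e}}A,\qquad L_i=\sum_{s\ge1}p_s(\theta_i-\theta_{i-s}).
\]
Any two of the numbers $\theta_i$ differ by at most $1/4$, and $\theta_0=0$. Furthermore,
\begin{equation}\label{eq:touch}
\theta_k-\theta_m=\omega\quad\text{and}\quad\abs{\theta_i-\theta_j}\le w_j(i-j)\ \text{ for }1\le j\le i\le K.
\end{equation}
Because $-\innp{u_i,e}=A(L_i+\beta_i\theta_i)$, inequality \eqref{eq:mono} becomes
\begin{equation}\label{eq:three}
\rho(L_k-L_m)+(1-\rho)L_k+(\beta_k\theta_k-\rho\beta_m\theta_m)\le\frac{5t_k}{A\sqrt\tau}.
\end{equation}
We bound the three terms on the left from below.

\emph{Step 2: the first term.} Write $L_k-L_m=\sum_sp_sc_s$, where $c_s=\omega-(\theta_{k-s}-\theta_{m-s})$. For $s\le n$, \eqref{eq:wcompare} gives $w_{m-s}\le(1+2s/m)w_m$. If $s\le\tau$, then \eqref{eq:touch} yields
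\begin{align*}
c_s&=2\omega-(\theta_{k-s}-\theta_m)-(\theta_k-\theta_{m-s})\\
&\ge2w_m(\tau)-w_m(\tau-s)-\Big(1+\frac{2s}m\Big)w_m(\tau+s)
\ge\frac{t_ms^2}{4\tau^{3/2}}-\frac{4s\omega}m.
\end{align*}
Here we used $w_m(\tau+s)\le2\omega$ and $2-\sqrt{1-a}-\sqrt{1+a}\ge a^2/4$ for $a\in[0,1]$. If $\tau<s\le n$, then $c_s\ge\omega-w_{m-s}(\tau)\ge-2s\omega/m$. For the remaining indices, note that
\[
\sum_{s>n}p_s(\theta_{k-s}-\theta_{m-s})=\sum_{n<s\le n+\tau}p_s\theta_{k-s}-\sum_{s>n+\tau}(p_{s-\tau}-p_s)\theta_{k-s}.
\]
The two sums on the right have nonnegative coefficients with the same total, which is at most $\tau p_{n+1}\le4\tau/m^2$. So the right side is at most $\tau/m^2\le\omega/m$. Adding the three ranges with the help of \eqref{eq:weights}, and multiplying by $\rho\le1$, we obtain
\begin{equation}\label{eq:first}
\rho(L_k-L_m)\ge\frac{t_k}{8\sqrt\tau}-\frac{4\ell_k\omega}m.
\end{equation}

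\emph{Step 3: the second term.} For $s\le\tau$, we have $\theta_k-\theta_{k-s}\ge\omega-w_m(\tau-s)\ge0$. For $\tau<s\le n$, we have $\theta_k-\theta_{k-s}\ge-w_{k-s}(s)\ge-2w_m(s)$. For $s>n$, we use the bound $-1/4$. Since $\sum_{s>\tau}p_s\sqrt s\le2/\sqrt\tau$,
\[
L_k\ge-\frac{4t_m}{\sqrt\tau}-\frac{2\ln k}m-\frac1{2m}\ge-\frac{4\ell_k\omega}\tau.
\]
As $0\le1-\rho\le\tau/m$, it follows that
\begin{equation}\label{eq:second}
(1-\rho)L_k\ge-\frac{4\ell_k\omega}m.
\end{equation}

\emph{Step 4: the third term.} The ratio $\rho\beta_m/\beta_k$ lies in $[m/k,k/m]$. Hence $\abs{\beta_k-\rho\beta_m}\le\beta_k\tau/m\le\beta_k\omega$, and
\begin{equation}\label{eq:third}
\beta_k\theta_k-\rho\beta_m\theta_m=\beta_k\omega+(\beta_k-\rho\beta_m)\theta_m\ge\frac34\beta_k\omega\ge\frac{8\ell_k\omega}m.
\end{equation}

Substituting \eqref{eq:first}--\eqref{eq:third} into \eqref{eq:three} gives $1/8\le5/A$, as required.
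\end{proof}

We next consider averages over the most recent iterates. For $k\ge4$ and an integer $\tau$ with $1\le\tau\le k/4$, let $W=\{k-\tau+1,\ldots,k\}$ and
\[
\bar z_\tau=(\bar x_\tau,\bar y_\tau)=\frac{\sum_{i\in W}t_iz^i}{\sum_{i\in W}t_i},\qquad
\bar f_\tau=\frac{\sum_{i\in W}t_if(z^i)}{\sum_{i\in W}t_i},\qquad
\Phi(\tau)=\frac{\ell_kw_k(\tau)}{\tau t_k}.
\]

\begin{lemma}\label{lem:window}
In the normalized case, $\norm{\bar z_\tau-z^k}\le80w_k(\tau)$. Moreover, for every $(x,y)\in Z$,
\begin{subequations}\label{eq:window}
\begin{align}
\bar f_\tau-f(x,\bar y_\tau)&\le C\Phi(\tau)\left(\norm{x-x^k}+w_k(\tau)\right),\label{eq:windowx}\\
f(\bar x_\tau,y)-\bar f_\tau&\le C\Phi(\tau)\left(\norm{y-y^k}+w_k(\tau)\right).\label{eq:windowy}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
First observe that
\begin{equation}\label{eq:local}
(\forall i\in W)(\forall s\in\mathbf N)\quad\norm{z^i-z^{i-s}}\le80w_k(s).
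\end{equation}
Indeed, if $s\le k/4$, then $i-s\ge k/2$, and Lemma~\ref{lem:modulus} and \eqref{eq:wcompare} apply. Otherwise $w_k(s)>1/4$. Taking $i=k$ gives the first assertion.

By symmetry, it remains to prove \eqref{eq:windowx}. Let $u_i^x$ be the first component of $u_i$. Lipschitz continuity and the subgradient inequality at $z^{i-1}$ give
\[
f(z^i)-f(x,y^i)\le\innp{g(z^{i-1}),x^i-x}+3\norm{z^i-z^{i-1}}.
\]
Multiply by $t_i$, use \eqref{eq:projection} with $z=(x,y^i)$, and sum over $W$. By \eqref{eq:local} and the concavity of $f(x,\cdot)$,
\begin{equation}\label{eq:regret}
\bar f_\tau-f(x,\bar y_\tau)\le\frac{\sum_{i\in W}\innp{u_i^x,x^i-x}}{\sum_{i\in W}t_i}+240w_k(1).
\end{equation}

Put $r=\norm{x-x^k}+w_k(\tau)$ and $d_j=\norm{x^j-x}^2$. By \eqref{eq:local}, $\sqrt{d_j}\le160r$ for $k-2\tau<j\le k$. We claim that
\[
(\forall s\ge1)\quad E_s:=\sum_{i\in W}\innp{x^{i-s}-x^i,x^i-x}\le Cs\,w_k(\tau)\,r.
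\]
For $s\le\tau$, this follows from \eqref{eq:local} and
\[
2E_s\le\sum_{i\in W}(d_{i-s}-d_i)=\sum_{j=k-s+1}^k(d_{j-\tau}-d_j)\le320r\sum_{j=k-s+1}^k\norm{x^{j-\tau}-x^j}.
\]
For $s>\tau$, we have $E_s\le C\tau w_k(s)r\le Csw_k(\tau)r$. This proves the claim.

By \eqref{eq:weights}, we conclude that $\sum_{s\le k}p_sE_s\le C\ell_kw_k(\tau)r$. The other terms of $u_i^x$ add up to $(\frac1{k+1}+\beta_i)(x^0-x^i)$, whose norm is at most $C\ell_k/k$. Their contribution to the numerator in \eqref{eq:regret} is at most $C\ell_k\tau r/k\le C\ell_kw_k(\tau)r$. The denominator is at least $\tau t_k$, so the fraction is at most $C\Phi(\tau)r$. Finally,
\[
w_k(1)\le\frac{w_k(\tau)}{\sqrt\tau}\le\frac{w_k(\tau)^2}{\tau t_k}\le\Phi(\tau)r.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rates}
For every $k\ge1$,
\begin{align}
\abs{f(z^k)-f^*}&\le C\left(G^2\ell_k^2t_k+\frac{D^2\ell_k}{kt_k}\right),\label{eq:value}\\
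\gap(z^k)&\le C\left(\sqrt{G^3D\ell_kt_k}+\frac{D^2\ell_k}{kt_k}\right).\label{eq:gap}
\end{align}
In particular, the following statements hold.
\begin{enumerate}
\item If $t_k=\frac DG(k\ell_k)^{-1/2}$, then $\abs{f(z^k)-f^*}\le CGD\,\ell_k^{3/2}k^{-1/2}$ and $\gap(z^k)\le CGD(\ell_k/k)^{1/4}$.
\item If $t_k=\frac DG\ell_k^{1/3}k^{-2/3}$, then $\gap(z^k)\le CGD\,\ell_k^{2/3}k^{-1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in the normalized case.

\eqref{eq:value}: For $k\le3$, the expression in parentheses is at least $1$, and Fact~\ref{fact:basic}(i) applies. Let $k\ge4$, and let $2^J$ be the largest power of two not exceeding $k/4$. Note that
\[
\Phi(\tau)w_k(\tau)\le2\ell_k\Big(t_k+\frac\tau{k^2t_k}\Big).
\]
Let $\{\tau,\sigma\}=\{2^j,2^{j+1}\}$ with $0\le j<J$, in either order. Apply \eqref{eq:windowx} to the length $\tau$ with $x=\bar x_\sigma$, and \eqref{eq:windowy} to the length $\sigma$ with $y=\bar y_\tau$. Both averages lie within $160w_k(2^j)$ of $z^k$. Therefore
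\[
\bar f_\tau-\bar f_\sigma=\big(\bar f_\tau-f(\bar x_\sigma,\bar y_\tau)\big)+\big(f(\bar x_\sigma,\bar y_\tau)-\bar f_\sigma\big)\le C\ell_k\Big(t_k+\frac{2^j}{k^2t_k}\Big).
\]
For $\tau=2^J$, we have $w_k(\tau)\ge1/8$. Apply \eqref{eq:window} at $(x^*,y^*)\in S$. Since $f(x^*,\bar y_\tau)\le f^*\le f(\bar x_\tau,y^*)$, we get
\[
\abs{\bar f_{2^J}-f^*}\le C\Phi(2^J)w_k(2^J)\le C\ell_k\Big(t_k+\frac{2^J}{k^2t_k}\Big).
\]
Now add these $J+1\le C\ell_k$ estimates and use $\bar f_1=f(z^k)$.

\eqref{eq:gap}: Set $\eta=\sqrt{\ell_kt_k}+\ell_k/(kt_k)$. By Fact~\ref{fact:basic}(i), we may assume that $\eta\le1/4$. Then $\tau=\lfloor\ell_k/t_k\rfloor$ satisfies $1\le\tau\le k/4$, and
\[
w_k(\tau)\le\eta,\qquad\Phi(\tau)=\frac{\ell_k}{\sqrt\tau}+\frac{\ell_k}{kt_k}\le2\eta.
\]
Adding \eqref{eq:windowx} and \eqref{eq:windowy} shows that $\gap(\bar z_\tau)\le C\eta$. Since $\norm{\bar z_\tau-z^k}\le80\eta$, Fact~\ref{fact:basic}(ii) gives \eqref{eq:gap}.

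The step sizes in (i) and (ii) satisfy \eqref{eq:steps}, so these statements follow by substitution.
\end{proof}

To treat the iterates themselves, we need one more inequality. It requires neither the boundedness of $Z$ nor the Lipschitz continuity of $f$.

\begin{lemma}\label{lem:fejer}
Let $z^*\in S$ and $d_k=\norm{z^k-z^*}^2$. If $k\ge1$ and $\norm{F(z^{k-1})}\le G$, then
\[
(1+2\beta_k)d_k\le\sum_{s\ge1}p_sd_{k-s}+2\beta_k\innp{z^0-z^*,z^k-z^*}+2G^2t_k^2.
\]
\end{lemma}

\begin{proof}
Let $r=\norm{z^k-z^{k-1}}$. By \eqref{eq:projection} and Fact~\ref{fact:basic}(iii), $\innp{u_k,z^k-z^*}\ge-Gt_kr$. On the other hand, because $p_1=1/2$,
\[
2\innp{u_k,z^k-z^*}\le\sum_{s\ge1}p_s(d_{k-s}-d_k)-\frac{r^2}2+2\beta_k\left(\innp{z^0-z^*,z^k-z^*}-d_k\right).
\]
It remains to use $2Gt_kr-r^2/2\le2G^2t_k^2$.
\end{proof}

\begin{theorem}\label{thm:strong}
Suppose that
\begin{equation}\label{eq:strongsteps}
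kt_k/\ell_k\to\infty\quad\text{and}\quad kt_k^2/\ell_k\to0.
\end{equation}
Then $z^k$ converges strongly to $\Pro_Sz^0$. This covers both choices in Theorem~\ref{thm:rates}, as well as $t_k=k^{-\gamma}$ with $1/2\le\gamma<1$.
\end{theorem}

\begin{proof}
Let $z^*=\Pro_Sz^0$. By \eqref{eq:gap}, $\gap(z^k)\to0$. So every weak cluster point of $(z^k)$ lies in $S$, by Fact~\ref{fact:basic}(ii). Consequently, $\limsup_k\innp{z^0-z^*,z^k-z^*}\le0$.

Let $\varepsilon>0$. Both $t_k^2$ and $\sum_{s>k/2}p_sd_{k-s}\le2D^2/k$ are $o(\beta_k)$. Hence Lemma~\ref{lem:fejer} provides $k_0\ge2$ such that
\[
(\forall k\ge k_0)\quad(1+2\beta_k)d_k\le\sum_{s\le k/2}p_sd_{k-s}+2\beta_k\varepsilon.
\]
By \eqref{eq:weights},
\[
\sum_{s\le k/2}\frac{p_s}{k-s}\le\frac1k\sum_{s\le k/2}p_s\Big(1+\frac{2s}k\Big)\le\frac{1+2\beta_k}k.
\]
Induction now gives $d_k\le\varepsilon+k_0D^2/k$ for all $k\ge1$. Thus $d_k\to0$.
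\end{proof}

As in \cite{Ouyang}, a bound on the subgradients along the iteration can replace the boundedness of the sets.

\begin{corollary}\label{cor:unbounded}
Let $X$ and $Y$ be possibly unbounded. Suppose that the convex-concave function $f$ is Lipschitz on bounded sets, that $S\ne\varnothing$, that $\sup_k\norm{F(z^k)}<\infty$, and that \eqref{eq:strongsteps} holds. Then $z^k\to\Pro_Sz^0$ strongly, and
\[
\abs{f(z^k)-f^*}=O\big(\ell_k^2t_k+\ell_k/(kt_k)\big).
\]
\end{corollary}

\begin{proof}
Let $z^*=\Pro_Sz^0$, let $G>0$ bound $\norm{F(z^k)}$, and set $R^2=d_0+2G^2\sup_kt_k^2/\beta_k<\infty$. Lemma~\ref{lem:fejer} gives $(1+\beta_k)d_k\le\sum_sp_sd_{k-s}+\beta_kR^2$, so $d_k\le R^2$ by induction.

Intersect $X$ and $Y$ with the closed balls of radius $2R$ about $x^*$ and $y^*$. This changes neither the iterates nor the saddle value, and $z^*$ remains a saddle-point. The preceding proofs use $F$ only at the iterates, so Theorems~\ref{thm:rates} and~\ref{thm:strong} apply to the restricted problem after $G$ is enlarged. The limit of $(z^k)$ lies within distance $R$ of $z^*$. The new constraints are inactive there, so the limit belongs to $S$ by convexity. It is no farther from $z^0$ than $z^*$ is, and hence it equals $z^*$.
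\end{proof}

\section{An alternating method with the optimal rate for values}\label{sec:alternating}

We now use function values to decide which player moves. The minimizing player moves while $f$ is above a trial level, and the maximizing player moves while $f$ is below it. The player who moves more often reveals on which side of the level $f^*$ approximately lies. We describe the method in the normalized case.

\subsection{Algorithm}

Fix a level $v\in\mathbf R$ and a step size $t>0$. A \emph{descent run} starts at a test point $(x_0,y)$ with $f(x_0,y)\ge v$. It keeps $y$ fixed, sets $q_0=x_0$, and performs the steps
\begin{equation}\label{eq:run}
q_{j+1}=\Pro_X\big(q_j-t\,g(x_j,y)\big),\qquad x_{j+1}=\frac1{j+2}\sum_{i=0}^{j+1}q_i.
\end{equation}
Each step produces one new test point $(x_{j+1},y)$. The run ends as soon as the value is less than $v$. An \emph{ascent run} starts at a test point with value less than $v$. It keeps $x$ fixed, performs \eqref{eq:run} in the variable $y$ with $Y$ and $h$ in place of $X$ and $g$, and ends as soon as the value is at least $v$.

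The method works in stages. A stage receives an interval $[v-\Delta/2,v+\Delta/2]$ and sets
\[
t=\Delta/4,\qquad N=\lceil32/\Delta^2\rceil.
\]
It performs runs one after another, each starting at the latest test point. It stops, possibly within a run, when one player has made $N$ steps in this stage. The next interval is
\[
[v-\Delta/4,\,v+\Delta/2]\ \text{ if this player is }x,\qquad[v-\Delta/2,\,v+\Delta/4]\ \text{ if this player is }y.
\]
The first stage starts at any $z^0\in Z$ with the interval $[f(z^0)-1,f(z^0)+1]$.

\subsection{Convergence results}

\begin{lemma}\label{lem:run}
Let $(x^*,y^*)\in S$, and suppose that a descent run has made $J\ge1$ steps. Then:
\begin{enumerate}
\item $v-t\le f(x_j,y)\le f(x_0,y)+t/2$ for $0\le j\le J$;
\item $f(x_J,y)\le f^*+1/(2tJ)+t/2$;
\item $\norm{x_J-x^*}^2\le\norm{x_0-x^*}^2-tJ(v-f^*-t/2)$.
\end{enumerate}
The symmetric statements hold for ascent runs.
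\end{lemma}

\begin{proof}
Set $x_{-1}=x_0$, and define $q_{J+1}$ by \eqref{eq:run}. Since $q_i=x_i+i(x_i-x_{i-1})$, convexity gives
\[
(\forall x\in X)\quad\innp{g(x_i,y),q_i-x}\ge(i+1)f(x_i,y)-if(x_{i-1},y)-f(x,y).
\]
Insert this into $\norm{q_{i+1}-x}^2\le\norm{q_i-x}^2-2t\innp{g(x_i,y),q_i-x}+t^2$ and sum over $i<j$. For $0\le j\le J+1$, we obtain
\begin{equation}\label{eq:NS}
\norm{q_j-x}^2\le\norm{x_0-x}^2-2tj\big(f(x_{j-1},y)-f(x,y)-t/2\big).
\end{equation}

(i): The upper bound is \eqref{eq:NS} with $x=x_0$. For the lower bound, we have $f(x_j,y)\ge v$ when $j<J$, and $\norm{x_J-x_{J-1}}=\norm{q_J-x_{J-1}}/(J+1)\le t$.

(ii): Take $x=x^*$ and $j=J+1$ in \eqref{eq:NS}, and use $f(x^*,y)\le f^*$.

(iii): For $j\le J$, we have $f(x_{j-1},y)-f(x^*,y)\ge v-f^*$. Average \eqref{eq:NS} with $x=x^*$ over $j=0,\ldots,J$, and use the convexity of the squared norm.
\end{proof}

\begin{theorem}\label{thm:alternating}
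The test points of the alternating method satisfy
\[
(\forall k\ge1)\quad\abs{f(z^k)-f^*}\le\frac{20\,GD}{\sqrt k}.
\]
\end{theorem}

\begin{proof}
Let $G=D=1$. We show by induction that, at the start of each stage, the interval contains $f^*$ and the current value is within $4\Delta/3$ of $f^*$. This holds for the first stage by Fact~\ref{fact:basic}(i). Assume it for some stage.

By Lemma~\ref{lem:run}(i), the values in the first run are within $4\Delta/3+\Delta/8\le3\Delta/2$ of $f^*$. Every later run starts within $t$ of $v$. Its values therefore stay within $3t/2$ of $v$, and so within $7\Delta/8$ of $f^*$. If the stage consists of one run, then $J=N$, and parts (i) and (ii) of the lemma place its last value within $3\Delta/4$ of $f^*$. In all cases the last value is within $\Delta$ of $f^*$, and $\Delta$ is $4/3$ times the length of the next interval.

Suppose that $x$ is the player who made $N$ steps. Ascent runs do not change $x$, so Lemma~\ref{lem:run}(iii) telescopes to $tN(v-f^*-t/2)\le1$. Hence
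\[
f^*\ge v-\frac t2-\frac1{tN}\ge v-\frac\Delta4,
\]
and the next interval contains $f^*$. The other case is symmetric. This completes the induction.

Since $\Delta\le2$, a stage has at most $2N\le72/\Delta^2$ steps. If $z^k$ is produced in the stage with length $\Delta$, then
\[
k\le\frac{72}{\Delta^2}\sum_{i\ge0}\Big(\frac9{16}\Big)^i\le\frac{165}{\Delta^2}.
\]
Therefore $\abs{f(z^k)-f^*}\le3\Delta/2\le20/\sqrt k$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A \emph{deterministic method} is any rule that selects $z^k\in Z$ from the oracle answers at $z^0,\ldots,z^{k-1}$. Until Corollary~\ref{cor:single}, $X=Y=B$ is the closed unit ball of the space of square summable sequences, and $G=3$. We begin with the classical resisting oracle \cite{NY}.

\begin{lemma}\label{lem:resist}
Fix a deterministic method and $N\in\{1,2,\ldots\}\cup\{\infty\}$. There are orthonormal families $(a_i)_{0\le i<N}$ and $(b_i)_{i\in\mathbf N}$ with the following property. Let
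\[
f_N(x,y)=\varphi(x)-\psi(y),\qquad\varphi(x)=\sup_{i<N}\innp{a_i,x},\qquad\psi(y)=\sup_{i\in\mathbf N}\innp{b_i,y}.
\]
For each supremum, let the oracle return the maximizing vector of smallest index, or $0$ if there is none. Then, for every $k$, the test point $z^k$ satisfies $x^k\perp a_i$ and $y^k\perp b_i$ for all indices $i\ge k$, and $h(z^k)\in\{b_0,\ldots,b_k\}$.
\end{lemma}

\begin{proof}
A supremum over an infinite orthonormal family is nonnegative, and it is zero when it is not attained. So the oracle returns valid subgradients.

Once $z^k$ is known, choose a unit vector $b_k$ orthogonal to $b_0,\ldots,b_{k-1},y^0,\ldots,y^k$. If $k<N$, choose $a_k$ in the same way with $x$ in place of $y$. All later vectors will be orthogonal to the corresponding component of $z^k$ as well. Thus the answer at $z^k$ is determined by the vectors already chosen, and it determines $z^{k+1}$.
\end{proof}

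We make these choices by a fixed rule. Then the first $n$ answers are the same for all $N\ge n$.

The same construction with $\psi$ omitted and $N=k+1$ gives $\varphi(x^k)\ge0$ and $\min_B\varphi=-1/\sqrt{k+1}$. This classical bound shows that Theorem~\ref{thm:alternating} is optimal up to the constant.

For the gap there is a stronger obstruction. To be sure that the gap is $O(\varepsilon)$ at a new position of $x$, a method needs about $\varepsilon^{-2}$ subgradients in $y$, all collected during the last advance of $x$ by $O(\varepsilon)$. It can therefore advance by only about $\varepsilon^3$ per oracle call. The next proof makes this precise.

\begin{theorem}\label{thm:lower}
Let $(\varepsilon_k)_{k\ge1}$ be positive and nonincreasing, with $\sum_k\varepsilon_k^3<\infty$. For every deterministic method and every sufficiently large $n$, there are an instance and an index $k>n$ such that
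\[
\gap(z^k)>\varepsilon_k.
\]
The instance can be chosen so that $\abs f\le4$ on $Z$ and its first $n$ answers are those in Lemma~\ref{lem:resist} with $N=\infty$.
\end{theorem}

\begin{proof}
Put $\delta_k=3\varepsilon_k$. Take any $n\ge4$ such that
\begin{equation}\label{eq:tail}
\delta_n\le\frac14\quad\text{and}\quad\sum_{j>n}\delta_j^3<\frac18.
\end{equation}
Suppose that the conclusion fails for this $n$. Run the method on the instance $f_{2n}=\varphi-\psi$ of Lemma~\ref{lem:resist}, and write $h_j=h(z^j)$. Define
\[
e=-\frac1{\sqrt n}\sum_{i=n}^{2n-1}a_i,\qquad\xi_k=\innp{e,x^k}.
\]

\emph{Step 1: $\xi_k$ must pass from $0$ to $1/2$.} By Lemma~\ref{lem:resist}, $\xi_k=0$ for $k\le n$. By the definition of $\varphi$,
\begin{equation}\label{eq:progress}
(\forall k\in\mathbf N)\quad-\varphi(x^k)\le\xi_k/\sqrt n.
\end{equation}
For $k>n$, our assumption gives $\varphi(x^k)+1/\sqrt{2n}\le\gap(z^k)\le\varepsilon_k$. Hence $\liminf_k\xi_k\ge1/\sqrt2$.

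\emph{Step 2: every new maximum of $\xi_k$ has many close predecessors.} Suppose that $k>n$, that $\xi_k\ge\delta_k$, and that $\xi_k\ge\xi_j$ for all $j<k$. We claim that
\begin{equation}\label{eq:many}
J_k:=\{j<k:\xi_j>\xi_k-\delta_k\}\quad\text{has more than }\delta_k^{-2}\text{ elements}.
\end{equation}
To prove this, consider the compact convex set
\[
K=\conv\big(\{(\xi_j,h_j):j<k\}\cup\{(\xi_k-\delta_k,0)\}\big)
\]
and the function
\begin{equation}\label{eq:ftilde}
\tilde f(x,y)=\varphi(x)+\min_{(\sigma,\eta)\in K}\Big[\big(\innp{e,x}-\sigma\big)_+-\innp{\eta,y}\Big].
\end{equation}
The bracket is jointly convex in $(x,\sigma,\eta)$ and affine in $y$, so $\tilde f$ is convex-concave. On the whole space, $\tilde f$ is $2$-Lipschitz in $x$ and $1$-Lipschitz in $y$. Also $|\tilde f|\le4$ on $Z$.

Since $\psi\ge0$, we have $\innp{\eta,y}\le\psi(y)$ for all $(\sigma,\eta)\in K$. Thus $\tilde f\ge f_{2n}$. For $j<k$ and all $x,y$, it follows that
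\begin{align*}
\tilde f(x,y^j)&\ge f_{2n}(x,y^j)\ge f_{2n}(z^j)+\innp{g(z^j),x-x^j},\\
\tilde f(x^j,y)&\le\varphi(x^j)-\innp{h_j,y}=f_{2n}(z^j)-\innp{h_j,y-y^j},
\end{align*}
where the second line uses $(\xi_j,h_j)\in K$. So $\tilde f(z^j)=f_{2n}(z^j)$, and the answers given at $z^0,\ldots,z^{k-1}$ are valid for $\tilde f$. Extend them to an oracle for $\tilde f$. On this new instance the method again produces $z^k$.

Assume that \eqref{eq:many} is false. Let $H=\{h_j:j\in J_k\}$, which is a set of at most $\delta_k^{-2}$ of the vectors $b_i$. Then the points
\[
\hat y=-\delta_k\sum_{b\in H}b\qquad\text{and}\qquad\hat x=\Big(1-\frac{\delta_k}{\xi_k}\Big)x^k
\]
belong to $B$. At each of the points $(\sigma,\eta)$ that generate $K$, the numbers $\xi_k-\sigma$ and $-\innp{\eta,\hat y}$ are nonnegative, and one of them is at least $\delta_k$. Their sum is affine, so it is at least $\delta_k$ on $K$. Consequently,
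\[
\tilde f(x^k,\hat y)\ge\varphi(x^k)+\delta_k.
\]
On the other hand, the point $(\xi_k-\delta_k,0)\in K$, the positive homogeneity of $\varphi$, and \eqref{eq:progress} give
\[
\tilde f(\hat x,y^k)\le\varphi(\hat x)=\varphi(x^k)-\frac{\delta_k}{\xi_k}\varphi(x^k)\le\varphi(x^k)+\frac{\delta_k}{\sqrt n}.
\]
Hence the gap of $\tilde f$ at $z^k$ is at least $\delta_k/2>\varepsilon_k$. This contradicts our assumption and proves \eqref{eq:many}.

\emph{Step 3: counting.} For $r\in[1/4,1/2]$, let $k$ be the first index with $\xi_k\ge r$. By Step~1, such an index exists and exceeds $n$, and only finitely many indices arise in this way. By \eqref{eq:tail}, Step~2 applies to each of them. Since $J_k$ is nonempty, there is $j<k$ with $\xi_k-\delta_k<\xi_j<r$. Thus $r$ belongs to $I_k:=(\xi_k-\delta_k,\xi_k]$.

These intervals cover $[1/4,1/2]$. Let $(I_k)_{k\in M}$ be a minimal subcover. Among three intervals with a common point, one lies in the union of the other two. So no real number belongs to more than two intervals of the subcover. If $k\in M$ and $j\in J_k$, then $\xi_j\in I_k$ and $\delta_j\ge\delta_k$. Moreover, $j>n$ because $\xi_j>0$. By \eqref{eq:many} and \eqref{eq:tail},
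\[
\frac14\le\sum_{k\in M}\delta_k\le\sum_{k\in M}\sum_{j\in J_k}\delta_j^3\le2\sum_{j>n}\delta_j^3<\frac14.
\]
This contradiction proves the theorem.
\end{proof}

Finally, we force infinitely many violations on one instance.

\begin{corollary}\label{cor:single}
There are bounded closed convex sets $X$ and $Y$ in a separable Hilbert space with the following property. For every deterministic method and every $(\varepsilon_k)$ as in Theorem~\ref{thm:lower}, some instance with $G=3$ satisfies $\gap(z^k)>\varepsilon_k$ for infinitely many $k$. In particular, every deterministic method has an instance on which
\[
(\forall a>1/3)\quad\limsup_{k\to\infty}k^a\gap(z^k)=\infty.
\]
\end{corollary}

\begin{proof}
In a countable Hilbert direct sum, let $X=Y=\{(2^{-r}x_r)_{r\ge1}:x_r\in B\}$. Given instances $f^{(r)}$ on $B\times B$ with $G=3$ and $|f^{(r)}|\le4$, set
\[
f\big((2^{-r}x_r)_r,(2^{-r}y_r)_r\big)=\sum_{r\ge1}4^{-r}f^{(r)}(x_r,y_r),\qquad F=\big(2^{-r}F^{(r)}\big)_{r\ge1}.
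\]
This is an instance with $G=3$. Its gap is the sum of the gaps of the blocks, with weights $4^{-r}$.

We choose $f^{(r)}$ and indices $0=k_0<k_1<\cdots$ recursively. At stage $r$, answer in the blocks before $r$ by the oracles already chosen. Answer in the blocks after $r$ by the procedure of Lemma~\ref{lem:resist} with $N=\infty$. The given method then becomes a deterministic method for block $r$. Apply Theorem~\ref{thm:lower} to it, with the sequence $(4^r\varepsilon_k)$ and with $n>k_{r-1}$. We obtain $f^{(r)}$ and $k_r>n$ such that the gap of block $r$ at time $k_r$ exceeds $4^r\varepsilon_{k_r}$.

The first $n$ answers of $f^{(r)}$ are those of the procedure that it replaces. Hence stage $r$ changes no test point and no answer up to time $k_{r-1}$. The run on the final function $f$ therefore agrees with the run of stage $r$ up to time $k_r$, and $\gap(z^{k_r})>\varepsilon_{k_r}$ for every $r$. For the last assertion, take $\varepsilon_k=k^{-1/3}\ell_k^{-1/2}$.
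\end{proof}

\section{Conclusion}\label{sec:conclusion}

For deterministic methods on Lipschitz convex-concave problems, the optimal dimension-free exponent along all test points is $1/2$ for $\abs{f(z^k)-f^*}$ and $1/3$ for $\gap(z^k)$. The two convergence properties asked for in \cite{Ouyang} fail in general for \eqref{eq:classical}. Both hold for \eqref{eq:algorithm}, where the values converge as fast as the classical averages up to logarithmic factors.

Some questions remain open. The rate for values is determined up to a constant, but our upper and lower bounds for the gap differ by a logarithmic factor. We do not know whether one method can attain both exponents in the same run; Theorem~\ref{thm:rates}(i) gives $1/2$ for the values together with $1/4$ for the gap. The lower bound does not address fixed dimension, or the expected gap of randomized methods. Finally, \eqref{eq:algorithm} stores all past iterates, whereas the method of Section~\ref{sec:alternating} stores a bounded number of vectors. It would be useful to know how much memory the exponent $1/3$ requires.

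\end{document}
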